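# The Trade-off Between Accuracy and Execution Time in Noisy 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the time needed to reconstruct an $s$-sparse unit vector in $\mathbb R^n$ to accuracy $\epsilon$ from the signs of Gaussian measurements with noise level $\sigma\le1$, when the measurement matrix is part of the input. Up to logarithms the answer is $(s+nw)sw/\epsilon^2$, where $w=\sigma+\epsilon$. The lower bound holds for every algorithm and uses no complexity assumption. It is attained by a greedy method that uses the optimal number of measurements and reads only a fraction of about $w+s/n$ of the matrix. The precise bounds match up to a constant factor, apart from an additive term $ns$. They also show that surplus measurements reduce the execution time, but only logarithmically.

## I. Introduction

A comparator can produce measurements much faster than a decoder can process them. In 1-bit Compressive Sensing (CS) [1], where a sparse signal is estimated from the signs of linear measurements, the cost of reconstruction is therefore as important as the number of measurements. The same is true of sparse probit and logistic regression on large data sets.

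Most of the theory concerns the number of measurements. The Binary Iterative Hard Thresholding (BIHT) algorithm was introduced in [2], and a linear objective that tolerates noise was analyzed in [3], [4]. Bahmani, Boufounos, and Raj [5] applied Gradient Support Pursuit (GraSP) to the probit likelihood. Their simulations suggested that it has the best trade-off between reconstruction Signal-to-Noise Ratio (SNR) and execution time among these methods, at moderate and low input SNR. Later, normalized BIHT was shown to be nearly optimal without noise [6], [7]. The dependence on the noise level was determined up to logarithms in [8], [9], [10], and instance-optimal guarantees were given in [11]. These decoders read the whole measurement matrix. Much faster decoders exist for specially designed matrices [12], but they do not apply to Gaussian data.

Algorithms that read only part of their data have been studied for other problems. Clarkson, Hazan, and Woodruff [13] gave sublinear-time algorithms for maximum-margin classification, together with nearly matching bounds on the number of entries read. We use their model of computation. Linear regression with few observed attributes per example is treated in [14], [15], and its sparse version in [16]. These are the closest earlier works. We know of no earlier lower bound on the decoding time in 1-bit CS beyond the number of measurements.

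In this paper we find the best trade-off of the kind examined in [5], over all algorithms. Section II defines the problem, and Section III describes a decoder that evaluates gradients lazily. Section IV states its guarantees and the lower bound, which is the main contribution. Section V compares the result with decoders that read whole rows, and Section VI concludes. Appendix A contains the proofs. Appendix B treats logistic noise and unquantized measurements.

*Notation.* The letters $c$ and $C$ denote positive absolute constants whose values may change. Vectors and matrices are boldface. The best $s$-term approximation of $\mathbf v$ is $\mathbf v_s$, and $\mathbf v|_{\mathcal T}$ is $\mathbf v$ with its entries outside $\mathcal T$ set to zero. All norms are Euclidean. We write $\Phi$ for the standard normal distribution function, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $a\wedge b$ for $\min\{a,b\}$.

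## II. Problem Formulation

An $s$-sparse unit vector $\mathbf x\in\mathbb R^n$ is observed through
$$
y_i=\operatorname{sgn}\left(\langle\mathbf a_i,\mathbf x\rangle+\sigma e_i\right),\qquad i=1,\dots,m. \tag{1}
$$
The vectors $\mathbf a_i$ are the rows of a matrix $\mathbf A$. The entries of $\mathbf A$ and the $e_i$ are independent standard normal variables. The input SNR is $1/\sigma$, and $\sigma=0$ is allowed.

A *decoder* is a randomized algorithm that knows $n,s,\sigma,\epsilon,m$ and has random access to $\mathbf y$ and $\mathbf A$. Reading one entry takes one step, as does one arithmetic operation, square root, or comparison. The decoder is *$\epsilon$-accurate* if its output satisfies
$$
\Pr\{\|\widehat{\mathbf x}-\mathbf x\|\le\epsilon\}\ge0.9
$$
for every $s$-sparse unit vector $\mathbf x$. Let $T_\star$ be the least worst-case number of steps of an $\epsilon$-accurate decoder.

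Our results are expressed through
$$
K=s\log\frac{en}{s},\qquad w=\sigma+\epsilon,\qquad m_\star=\frac{Kw}{\epsilon^2},\qquad
L=\log\left(e+\min\left\{\frac{nw}{s},\frac{m\epsilon^2}{sw}\right\}\right).
$$

The algorithm will be analyzed in a more general model. The pairs $(\mathbf a_i,y_i)$ are independent, the $\mathbf a_i$ are standard normal, and
$$
\mathbb E[y_i\mid\mathbf a_i]=\psi(\langle\mathbf a_i,\mathbf x\rangle),\qquad
\alpha:=\Pr\{y_i\ne\operatorname{sgn}\langle\mathbf a_i,\mathbf x\rangle\}\le\tfrac25, \tag{2}
$$
where $\psi$ is unknown, odd, and nondecreasing. For $\sigma\le1$ this includes (1) with any symmetric noise of unit variance, in which case $\alpha\le\sigma/\sqrt{2\pi}$.

## III. Algorithm

Algorithm 1 follows the GraSP pattern of identifying coordinates, merging supports, forming a crude estimate, and pruning it. The crude estimate is a step of normalized BIHT [2], [6], which involves only the rows whose signs disagree with the current iterate. These rows can be found by reading $s$ columns. Concentrating on such rows is familiar from margin-based active learning [17], [18] and local case-control sampling [19].

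The remaining columns are examined by a sequential test, in the spirit of [20], [21].

> **Scan**$(\mathcal M,\vartheta)$. For each column $j$, read the values $y_iA_{ij}$ for $i\in\mathcal M$ in order. Drop the column as soon as at least $\vartheta^{-2}$ values have been read and their average has magnitude less than $\vartheta$. Return the columns that are never dropped.

> **Algorithm 1: Lazy Gradient Pursuit**
>
> **Input:** sparsity $s$, accuracy $\epsilon\in(0,1]$, batch parameter $\bar m$.
>
> Set $J=\lceil\log_2(1/\epsilon)\rceil$ and $\mathbf x^{(0)}=(1,0,\dots,0)$. For $t=0,\dots,J$, put $\theta_t=2^{-t}/\sqrt s$ and $m_t=\lceil2^{(t-J)/2}\bar m\rceil$, and do the following.
>
> 1. Among $m_t$ unused rows, find the set $\mathcal M$ of those with $y_i\langle\mathbf a_i,\mathbf x^{(t)}\rangle<0$. Put $\widehat p=|\mathcal M|/m_t$.
> 2. If $\widehat p\ge\theta_t$, let $\mathcal Z=\mathrm{Scan}(\mathcal M,\theta_t/\widehat p)$. Otherwise let $\mathcal Z=\emptyset$.
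> 3. Let $\mathcal T=\mathcal Z\cup\operatorname{supp}(\mathbf x^{(t)})$.
> 4. Let $\mathbf b=\mathbf x^{(t)}+\frac{\sqrt{2\pi}}{m_t}\sum_{i\in\mathcal M}y_i\,\mathbf a_i|_{\mathcal T}$.
> 5. Let $\mathbf x^{(t+1)}=\mathbf b_s/\|\mathbf b_s\|$, or $\mathbf x^{(t)}$ if $\mathbf b=\mathbf 0$.
>
> **Return** $\widehat{\mathbf x}=\mathbf x^{(J+1)}$.

Vectors are stored as lists of their nonzero entries, and step 5 uses linear-time selection.

## IV. Accuracy and Time Guarantees

**Theorem 1.** *In model (1), let $2\le s\le n$, $0\le\sigma\le1$, and $0<\epsilon\le1/12$. An $\epsilon$-accurate decoder must, in the worst case, read entries of at least $cm_\star$ different rows. If $m\ge Cm_\star$, then*
$$
c\left(sm_\star+\frac{nsw^2}{\epsilon^2L}\right)\ \le\ T_\star\ \le\ C\left(sm_\star+\frac{nsw^2}{\epsilon^2L}+ns\right). \tag{3}
$$
*The lower bound holds even if only reads of $\mathbf A$ are counted.*

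The first term in (3) is the cost of finding informative rows. The second is the cost of ruling out columns. Surplus measurements help through $L$, because they contain rows whose signs were flipped by unusually large noise values, and these rows are the most informative.

The bounds match up to a constant whenever $\sigma\ge\epsilon\sqrt L$ or $m_\star\ge n$. In the remaining range we do not determine the exact order. The gap there is at most a factor $O(L)$, which is $O(1+\log\log(en/s))$ when $m=O(m_\star)$.

Apart from the saving of the factor $L$, the upper bound is attained by Algorithm 1 without knowledge of the noise distribution.

**Theorem 2.** *In model (2), let $\bar m\ge K(\alpha+\epsilon)/\epsilon^2$. Then Algorithm 1 uses at most $6\bar m$ rows, and*
$$
\mathbb E\|\widehat{\mathbf x}-\mathbf x\|^2\le C\epsilon^2,\qquad
\mathbb E[\text{number of steps}]\le C\left(s\bar m+ns+\frac{ns\alpha^2}{\epsilon^2}\right).
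$$

The lower bound must allow for a decoder that reads parts of many rows, returns to the promising ones, and uses coordinates it has already found to uncover others. The usual argument for adaptive sensing [22] changes one coordinate while revealing the others. That argument loses too much here, because without noise the last coordinate is easy to find once the others are known.

We instead compare the decoder with a run in which the first several reads of each column return independent decoys. Altering observations according to how often they have been requested resembles the simulator method for bandits [23]. The key estimate, Lemma 5, bounds how much a partly read row can reveal about this substitution.

## V. Comparisons

The following comparisons are analytical and omit logarithms. The last column takes $s=n^{1/3}$, $\epsilon=n^{-1/2}$, and $\sigma=0$.

| Decoder | Time to reach accuracy $\epsilon$ | Example |
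|---|---|---|
| One-step thresholding, as analyzed in [4] | $ns/\epsilon^2$ | $n^{7/3}$ |
| Best decoder that reads whole rows | $nsw/\epsilon^2$ | $n^{11/6}$ |
| Best decoder | $(s+nw)sw/\epsilon^2$ | $n^{4/3}$ |

The second line follows from the first assertion of Theorem 1 and from Theorem 2. It is a lower bound for the usual implementations of BIHT and GraSP. At 0 dB all three lines agree. At high SNR, reading whole rows wastes a factor of $\min\{n/s,1/w\}$.

Equivalently, once the time $T$ exceeds the order of $ns$ and enough measurements are available, the best error is
$$
\epsilon(T)\approx\sqrt{\frac{\sigma s(\sigma n+s)}{T}}+\frac{s^2}{T}.
$$
For decoders that read whole rows it is $\sqrt{\sigma sn/T}+sn/T$. Thus, at a fixed time and with $\sigma\ge s/n$, each decibel of input SNR yields one decibel of reconstruction SNR. Whole-row decoders gain at most half a decibel.

For $s=n$ there is no logarithmic gap, and $T_\star=\Theta(n^2w/\epsilon^2)$. In particular, learning a homogeneous halfspace from noiseless Gaussian examples takes time $\Theta(n^2/\epsilon)$.

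## VI. Conclusion

We have determined the execution time of Gaussian 1-bit CS as a function of dimension, sparsity, noise, accuracy, and the number of measurements, up to a constant factor and an additive term $ns$. The guarantees hold for each fixed signal. The lower bound treats the matrix as input, as in regression, and does not cover data structures built from it in advance. That setting remains open, as does the exact order of the additive term.

## Appendix A: Proofs

### A. Analysis of Algorithm 1

Theorem 2 follows from two lemmas.

**Lemma 1.** *Let $0<\vartheta\le1$, and let $z_1,\dots,z_M$ be the values available to Scan in one column.*

*(a) If they are independent standard normal variables, the expected number read is at most $4\vartheta^{-2}$. If also $M\ge\vartheta^{-2}$, the column is kept with probability at most $e^{-M\vartheta^2/2}$.*

*(b) Suppose that, possibly after all signs are changed, $z_l\ge\zeta+\xi_l$. Here $\zeta>0$, and the $\xi_l$ are i.i.d. and centered with $\mathbb E\xi_l^4\le C$. Then the column is dropped with probability at most $C(\vartheta/\zeta)^4$.*

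*Proof.* Put $l_0=\lceil\vartheta^{-2}\rceil$. In (a), the column survives step $l\ge l_0$ with probability at most $e^{-l\vartheta^2/2}$. This gives the second claim, and summing over $l$ gives the first.

In (b) we may assume $\zeta\ge2\vartheta$. Dropping the column then requires the average of $\xi_1,\dots,\xi_l$ to be below $-\zeta/2$ for some $l\ge l_0$. These averages form a reversed martingale whose fourth moment at $l_0$ is at most $Cl_0^{-2}$. Doob's inequality gives the claim. ∎

Let $F(v)=\min\{|v|,1/|v|\}$, which is 1-Lipschitz, and put $s_t=\sum_jF(x_j/\theta_t)^2$. Since $\theta_t$ halves in each iteration,
$$
\sum_ts_t\le3s. \tag{4}
$$

**Lemma 2.** *Condition on $\mathbf x^{(t)}=\mathbf u$, and let $p=\Pr\{y\langle\mathbf a,\mathbf u\rangle<0\}$ for a fresh row. Then $p\le\alpha+\|\mathbf u-\mathbf x\|$ and*
$$
\mathbb E\|\mathbf x^{(t+1)}-\mathbf x\|^2\le C\left(\theta_t^2s_t+Kp/m_t\right).
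$$
*The expected time of the iteration is at most $C\left(sm_t+n\theta_t^{-2}(p^2+m_t^{-2})\right)$.*

*Proof.* Consider the events
$$
\mathcal W=\{\operatorname{sgn}\langle\mathbf a,\mathbf u\rangle\ne\operatorname{sgn}\langle\mathbf a,\mathbf x\rangle\},\qquad
\mathcal F=\{y\ne\operatorname{sgn}\langle\mathbf a,\mathbf x\rangle\}.
$$
A row enters $\mathcal M$ when exactly one of them occurs. Since $\Pr(\mathcal W)\le\|\mathbf u-\mathbf x\|$, the bound on $p$ follows. Since $\Pr(\mathcal F\mid\mathbf a)\le1/2$, we have $p\ge\alpha$, and hence $\Pr(\mathcal W)\le2p$. If $p=0$, then $\mathbf u=\mathbf x$ and the iteration changes nothing. Assume $p>0$.

Let $\mathbf v$ be a unit vector, and let $R$ be the length of the projection of $\mathbf a$ onto $\operatorname{span}\{\mathbf u,\mathbf x,\mathbf v\}$. Then $\mathbb ER^4\le15$, the event $\mathcal W$ is independent of $R$, and $\Pr(\mathcal F\mid R)$ is nonincreasing. Consequently,
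$$
\mathbb E\left[\langle\mathbf a,\mathbf v\rangle^4\mid y\langle\mathbf a,\mathbf u\rangle<0\right]\le15\,\frac{\Pr(\mathcal W)+\alpha}{p}\le45. \tag{5}
$$

Rotational invariance gives $\sqrt{\pi/2}\,\mathbb E[y\mathbf a]=\lambda\mathbf x$. Chebyshev's association inequality gives $1\ge\lambda\ge1-2\alpha\ge1/5$. Given $\mathcal M$, the vectors $y_i\mathbf a_i$ with $i\in\mathcal M$ are i.i.d. with mean
$$
\mathbf h=\frac{\lambda\mathbf x-\mathbf u}{\sqrt{2\pi}\,p},
$$
and $\|\mathbf h\|<3$ by (5). Their coordinates outside $\operatorname{supp}(\mathbf x)\cup\operatorname{supp}(\mathbf u)$ are standard normal.

Let $\bar{\mathbf z}$ be their average, or $\mathbf 0$ if $\mathcal M$ is empty. Set
$$
\mathbf r=\sqrt{2\pi}\left(\widehat p(\bar{\mathbf z}-\mathbf h)+(\widehat p-p)\mathbf h\right),
$$
so that $\mathbf b=(\lambda\mathbf x+\mathbf r)|_{\mathcal T}$. Restricting to the union of the supports of $\mathbf b_s$ and $\mathbf x$ shows that $\|\mathbf b_s-\lambda\mathbf x\|\le2\|(\mathbf b-\lambda\mathbf x)_{2s}\|$. Normalization costs at most a factor $2/\lambda$, so
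$$
\|\mathbf x^{(t+1)}-\mathbf x\|\le20\left(\|\mathbf r_{2s}\|+\|\mathbf x|_{\mathcal T^c}\|\right). \tag{6}
$$

The $2s$ largest squares among $n$ standard normal variables have expected sum at most $CK$. Together with (5), this gives $\mathbb E[\|(\bar{\mathbf z}-\mathbf h)_{2s}\|^2\mid\mathcal M]\le CK/|\mathcal M|$. Since $\mathbb E(\widehat p-p)^2\le p/m_t$, we obtain $\mathbb E\|\mathbf r_{2s}\|^2\le CKp/m_t$.

For $j\in\operatorname{supp}(\mathbf x)\setminus\operatorname{supp}(\mathbf u)$ we have
$$
\Pr\{j\notin\mathcal T\mid\mathcal M\}\le C\min\left\{1,\ \theta_t^4/(\widehat ph_j)^4\right\}.
$$
This is trivial if $\widehat p|h_j|\le3\theta_t$. Otherwise $\widehat p>\theta_t$, so Scan is run and Lemma 1(b) applies. It follows that
$$
\mathbb E\left[(\widehat ph_j)^2\,1\{j\notin\mathcal T\}\right]\le C\theta_t^2\,\mathbb EF(\widehat ph_j/\theta_t)^2.
$$
Replacing $\widehat p$ by $p$ on both sides costs a constant factor and an additive term $Ch_j^2p/m_t$. As $ph_j=\lambda x_j/\sqrt{2\pi}$, summing over $j$ yields
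$$
\mathbb E\|\mathbf x|_{\mathcal T^c}\|^2\le C(\theta_t^2s_t+p/m_t).
$$
The error bound now follows from (6).

Step 1 and the columns in $\operatorname{supp}(\mathbf x)\cup\operatorname{supp}(\mathbf u)$ cost $O(sm_t)$. Given $\mathcal M$, the other columns have expected cost $O(n\widehat p^2/\theta_t^2)$ by Lemma 1(a). Steps 3–5 change these costs by a constant factor. Finally, $\mathbb E\widehat p^2\le2p^2+m_t^{-2}$. ∎

**Proof of Theorem 2.** Since $\bar m\ge1/\epsilon$, we have $\sum_tm_t\le4\bar m+J+1\le6\bar m$. The assumption on $\bar m$ also gives
$$
4^t\left(K\alpha/m_t+K^2/m_t^2\right)\le C2^{t-J}.
$$
Put $E_t=4^t\,\mathbb E\|\mathbf x^{(t)}-\mathbf x\|^2$. Lemma 2 and the arithmetic–geometric mean inequality yield
$$
E_{t+1}\le\tfrac12E_t+C\left(s_t/s+2^{t-J}\right).
$$
By (4), $\sum_{t\le J+1}E_t\le C$. The last term of this sum gives the error bound. The expected time is at most
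$$
C\sum_{t\le J}\left(sm_t+ns\left(4^t\alpha^2+E_t+4^tm_t^{-2}\right)\right)\le C\left(s\bar m+\frac{ns\alpha^2}{\epsilon^2}+ns\right).\qquad∎
$$

### B. The upper bound in Theorem 1

Run Algorithm 1 with accuracy $c\epsilon$, and stop it at 100 times the bound on its expected time. By Markov's inequality this gives $T_\star\le C(sm_\star+nsw^2/\epsilon^2)$. That suffices if $\sigma\le\epsilon$ or if $L$ is bounded by a constant.

Assume therefore that $\sigma>\epsilon$ and that $L$ exceeds a large constant. Put $\gamma=\sqrt{L/12}\ge1$. We use three stages, each with its own third of the rows.

*Stage 1.* Algorithm 1 with accuracy $c\sigma$ returns an $s$-sparse unit vector $\mathbf u$ such that $\|\mathbf u-\mathbf x\|\le\sigma$ with probability at least $0.99$. It uses $O(K/\sigma)=O(m_\star)$ rows and expected time $O(sm_\star+ns)$. Condition on its success.

*Stage 2.* Call a row an *outlier* if $y\langle\mathbf a,\mathbf u\rangle\le-\gamma\sigma$. For a small constant $c_1$, set
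$$
\vartheta=\min\left\{1,\frac{c_1\gamma\epsilon}{\sigma\sqrt s}\right\},\qquad M=\lceil2\gamma^2\vartheta^{-2}\rceil.
$$
Collect the first $M$ outliers and apply Scan to them with threshold $\vartheta$. Let $\mathcal C$ consist of the returned columns and $\operatorname{supp}(\mathbf u)$, enlarged to size $s$ if necessary.

Put $\rho=\langle\mathbf u,\mathbf x\rangle\ge1/2$ and $\kappa^2=\sigma^2+1-\rho^2\in[\sigma^2,2\sigma^2]$. Then $y=\operatorname{sgn}(\rho X+\kappa G)$, where
$$
X=\langle\mathbf a,\mathbf u\rangle,\qquad G=\frac{\langle\mathbf a,\mathbf x-\rho\mathbf u\rangle+\sigma e}{\kappa}
$$
are independent standard normal variables.

A row with $-2\gamma\sigma\le X\le-\gamma\sigma$ and $G>2\gamma$ is an outlier. Outliers therefore have probability at least $c\sigma e^{-5\gamma^2}$. Since $M\le C\gamma^2s\sigma^2/\epsilon^2$, the expected number of rows needed is at most
$$
Ce^{L/2}\frac{sw}{\epsilon^2}\le Ce^{-L/2}\min\left\{\frac{nw^2}{\epsilon^2},m\right\}.
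$$
The allotted rows thus suffice with probability at least $0.99$. Examining a row costs $O(s)$. By Lemma 1(a), the expected time of the stage is $O(n+nsw^2/(\epsilon^2L))$, and
$$
\mathbb E|\mathcal C|\le2s+ne^{-\gamma^2}\le2s+12n/L.
$$

For $j\notin\operatorname{supp}(\mathbf u)$, the entry $a_j$ equals $x_jG/\kappa$ plus a centered normal variable that has variance at most one and is independent of $(X,G)$. On an outlier,
$$
yG/\kappa\ge\rho\gamma\sigma/\kappa^2\ge\gamma/(4\sigma).
$$
Lemma 1(b) with $\zeta=\gamma|x_j|/(4\sigma)$ gives
$$
x_j^2\Pr\{j\notin\mathcal C\}\le C\sigma^2\vartheta^2/\gamma^2\le Cc_1^2\epsilon^2/s.
$$
Hence $\|\mathbf x|_{\mathcal C^c}\|\le\epsilon/4$ and $|\mathcal C|\le C(s+n/L)$, each with probability at least $0.99$.

*Stage 3.* On these events, fresh rows restricted to $\mathcal C$ follow model (1) with signal $\mathbf x|_{\mathcal C}/\|\mathbf x|_{\mathcal C}\|$ and noise level at most $2\sigma$. The flip probability is at most $\pi^{-1}\arctan(2\sigma)<2/5$, and the new signal is within $\epsilon/2$ of $\mathbf x$. Algorithm 1 estimates it within $\epsilon/2$ with probability at least $0.99$. This takes $O(m_\star)$ rows and expected time
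$$
O\left(sm_\star+|\mathcal C|\frac{sw^2}{\epsilon^2}\right)=O\left(sm_\star+\frac{nsw^2}{\epsilon^2L}\right).
$$

Stop each stage at 100 times the bound on its expected time. The total failure probability is then below $0.1$. ∎

### C. The lower bound in Theorem 1

Set
$$
k=\lfloor s/2\rfloor,\qquad B=\lfloor n/k\rfloor-1,\qquad\delta=8\epsilon,\qquad\mu=\delta/\sqrt k,\qquad\tau^2=\sigma^2+\delta^2.
$$
Then $B\ge1$, $kB\ge n/3$, $\delta^2\le1/2$, and $\tau$ is comparable to $w$.

Fix a set $\mathcal U$ of $k$ columns, and $k$ further disjoint blocks of $B$ columns. Let $\mathcal X$ consist of the $(2B)^k$ unit vectors that equal $\sqrt{(1-\delta^2)/k}$ on $\mathcal U$, have one entry $\pm\mu$ in each block, and vanish elsewhere. We call the positions of the entries $\pm\mu$ *spikes*. All these vectors satisfy $x_j^2\le1/k$.

We first study a single row, for a fixed $\mathbf x\in\mathcal X$ and any $\sigma\ge0$. A *row strategy* is a deterministic rule that reads distinct entries of $\mathbf a$ adaptively. Before each read it declares whether that read is *marked*. We require that no read in $\mathcal U$ is marked and that at most $k/2$ spikes are read unmarked. Let $N$ be the total number of reads, and let $D$ be the number of marked reads of spikes. Put
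$$
z=\frac{\langle\mathbf a,\mathbf x|_{\mathcal U}\rangle}{\tau},\qquad g=\frac{\langle\mathbf a,\mathbf x|_{\mathcal U^c}\rangle+\sigma e}{\tau}.
$$
We use three probability laws.

- Under $\mathbb G$, the pair $(\mathbf a,e)$ is standard normal and all reads are answered truthfully.
- The law $\mathbb P$ is $\mathbb G$ conditioned on $y=1$, that is, on $z+g>0$.
- Under $\mathbb Q$, the row is drawn as under $\mathbb P$, but marked reads return independent standard normal decoys.

**Lemma 3.** $\mathbb E_{\mathbb G}[N\wedge k]\le C\,\mathbb E_{\mathbb P}[N\wedge k]$.

*Proof.* Let $S_t$ be the sum of $x_ja_j$ over the first $t$ reads, and let
$$
N'=\min\left\{N,\ \lceil k/2\rceil,\ \inf\{t:|S_t|>1\}\right\}.
$$
On $\{N'>t\}$, the unread part of $\langle\mathbf a,\mathbf x\rangle$ has variance at least $1/2$. On this event, the likelihood ratio of the first $t$ answers under $\mathbb P$ and $\mathbb G$ is therefore at least $2\Phi(-\sqrt2)$. Summing over $t$ gives $\mathbb E_{\mathbb G}N'\le C\,\mathbb E_{\mathbb P}N'$.

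Moreover, $N'\le N\wedge k\le2N'+kS_{N'}^2$, and $k\,\mathbb E_{\mathbb G}S_{N'}^2\le\mathbb E_{\mathbb G}N'$. The claim follows. ∎

Let $X_t$ denote the answer to read $t$. Under $\mathbb G$, call a random variable a *tame sum* if it has the form $\sum_{t\le N}\beta_tX_t+Y$ with the following properties.

- Each $\beta_t$ is determined by the earlier answers, satisfies $\beta_t^2\le1/k$, and vanishes for reads in $\mathcal U$.
- Given all the answers and $\mathbf a|_{\mathcal U}$, the variable $Y$ is centered normal with variance at most $1-\sum_t\beta_t^2$.

For example, $g$ is tame. Define
$$
\ell(v)=\max\{-\log\Phi(v),\,-\log\Phi(2v)\},
$$
so that $-\log\Phi(v/\omega)\le\ell(v)$ for $1/2\le\omega\le1$. The next lemma says that rows with a large probit loss cannot be selected cheaply.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, with $\Gamma=\ell e^{c_0\ell}$, all tame sums $g,g^{(0)},\dots,g^{(k-1)}$ satisfy*
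$$
\sum_{l=0}^{k-1}\mathbb E_{\mathbb G}\left[1\{N>l,\ z+g>0\}\,\Gamma(z+g^{(l)})\right]\le C\tau\,\mathbb E_{\mathbb G}[N\wedge k].
$$

*Proof.* Suppose $z+g>0$, and put $R=\max\{|g|,|g^{(l)}|\}$. If $z\le2R$, then $|z|\le2R$ and $\ell(z+g^{(l)})\le C(1+R^2)$. If $z>2R$, then $\ell(z+g^{(l)})\le\ell(z/2)\le e^{-z^2/8}$. For small $c_0$, both cases give
$$
\Gamma(z+g^{(l)})\le Ce^{-c_0z^2}\left(e^{g^2/8}+e^{(g^{(l)})^2/8}\right). \tag{7}
$$

Now let $f$ be any tame sum. Let $f_t$ be its partial sum over the first $t\wedge N$ reads, and let $V_t$ be the corresponding sum of squared coefficients. Averaging over an independent standard normal $Z$, define
$$
H_t=\mathbb E_Z\exp\left(\tfrac18\left(f_t+\sqrt{1-V_t}\,Z\right)^2\right).
$$
This is a martingale, and it remains one if $\mathbf a|_{\mathcal U}$ is revealed at the start. Its final value dominates the conditional expectation of $e^{f^2/8}$.

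Given at most $k/2$ answers, $z$ is normal with variance at least $1/(4\tau^2)$, so its density is at most $\tau$. Hence, for $t\le k/2$,
$$
\mathbb E_{\mathbb G}\left[1\{N>t\}\,e^{-c_0z^2}e^{f^2/8}\right]\le C\tau\,\mathbb E_{\mathbb G}\left[1\{N>t\}H_t\right].
$$
By symmetry and convexity,
$$
H_t\ge\left(1-\tfrac{1-V_t}{4}\right)^{-1/2}\ge H_0-V_t\ge H_0-\frac{N\wedge k}{k}.
$$
Therefore
$$
\mathbb E_{\mathbb G}\left[1\{N>t\}H_t\right]=H_0-\mathbb E_{\mathbb G}\left[1\{N\le t\}H_t\right]\le2\,\mathbb G\{N>t\}+\frac{\mathbb E_{\mathbb G}[N\wedge k]}{k}.
$$
Apply this to both terms of (7) with $t=\lfloor l/2\rfloor$, and sum over $l$. ∎

**Lemma 5.** *For every row strategy and every $\Lambda\ge0$, the laws of the answers satisfy*
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C\frac{\mu^2}{\tau^2}\left(\Lambda\,\mathbb E_{\mathbb P}D+\tau e^{-c_0\Lambda}\,\mathbb E_{\mathbb G}[N\wedge k]\right).
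$$

*Proof.* Append $\mathbf a|_{\mathcal U}$ to the answers without showing it to the strategy. This can only increase the divergence. After $t$ reads, the two laws have densities $2p_t$ and $2q_t$ with respect to $\mathbb G$, where
$$
p_t=\Phi\left(\frac{z+g_t}{\omega_t}\right),\qquad q_t=\Phi\left(\frac{z+g_t'}{\omega_t'}\right).
$$
Here $g_t$ is the part of $g$ that has been read, and $\omega_t^2$ is the variance of the rest. If $\omega_t=0$, then $p_t$ is an indicator. The primed quantities count only unmarked reads, so $(\omega_t')^2\ge1/2$.

Put $r=\lfloor\tau^2/(4\mu^2)\rfloor$. Let $\nu$ be the time just before the $(r+1)$-st marked read of a spike, or $N$ if there is no such read. Then $\omega_\nu^2\ge1/4$. Since $p_N\le1$ and $q_\nu\le1$,
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\mathbb E_{\mathbb P}\log\frac{p_\nu}{q_\nu}+\mathbb E_{\mathbb P}\left[1\{D>r\}\,\ell(z+g_\nu)\right]+\mathbb E_{\mathbb P}\left[1\{D>r\}\,\ell(z+g_N')\right]. \tag{8}
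$$
We bound each of the three terms by an expression of the form
$$
\frac{4\mu^2}{\tau^2}\sum_{l=0}^{k-1}\mathbb E_{\mathbb P}\left[1\{D>l\}\,\ell(z+g^{(l)})\right] \tag{9}
$$
with tame sums $g^{(l)}$. For the last two terms this is immediate, since $g_\nu$ and $g_N'$ are tame and $1\{D>r\}\le4\mu^2D/\tau^2$.

The first term in (8) is the divergence for the strategy stopped at $\nu$. To bound it, we generate the answers in another way. Take independent standard normal variables $\xi_1,\dots,\xi_r$, $\zeta_1,\dots,\zeta_{\lfloor k/2\rfloor}$, and $e'$. Represent $g$ as
$$
g=\frac\mu\tau\left(\sum_l\xi_l+\sum_l\zeta_l\right)+\omega e',
$$
where $\omega\ge1/2$ makes the variance equal to one. Answer the successive marked reads of spikes with $\xi_1,\xi_2,\dots$, and the unmarked ones with $\zeta_1,\zeta_2,\dots$. Multiply each answer by the sign of the spike being read.

Before conditioning, the answers have the same law as under $\mathbb G$. Conditioning on $z+g>0$ gives them the density $2p_\nu$. If the marked answers are replaced by decoys, the density is $2q_\nu$. This representation therefore has the same divergence.

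Now reveal all the $\zeta_l$ and all entries outside the spikes. Their joint law is the same with and without decoys. By the chain rule, it remains to bound the conditional divergence of $\xi_{l+1}$ from a standard normal variable, whenever $\xi_{l+1}$ is requested. Put
$$
g^{(l)}=\frac\mu\tau\left(\xi_1+\dots+\xi_l+\sum_j\zeta_j\right),\qquad g-g^{(l)}=\omega^{(l)}G_l,
$$
where $G_l$ is standard normal before conditioning and $1/2\le\omega^{(l)}\le1$.

Given the revealed variables and $\xi_1,\dots,\xi_l$, the variable $G_l$ is a standard normal restricted to a half-line of probability $\Phi((z+g^{(l)})/\omega^{(l)})$. Its divergence from $\mathcal N(0,1)$ is thus at most $\ell(z+g^{(l)})$. Furthermore,
$$
\xi_{l+1}=\rho G_l+\sqrt{1-\rho^2}\,Z,\qquad\rho=\frac{\mu}{\tau\omega^{(l)}}, \tag{10}
$$
with an independent standard normal $Z$.

We use the entropy contraction of the Ornstein–Uhlenbeck semigroup [24, Ch. 5]. It states that, for any $G$ independent of $Z$ and any $0\le\rho\le1$,
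$$
\mathrm{KL}\left(\rho G+\sqrt{1-\rho^2}\,Z\ \middle\|\ \mathcal N(0,1)\right)\le\rho^2\,\mathrm{KL}\left(G\,\|\,\mathcal N(0,1)\right).
$$
Since $\rho^2\le4\mu^2/\tau^2$, this gives (9) for the stopped strategy. The variables $g$ and $g^{(l)}$ are tame in the new representation, so Lemma 4 applies there too. Stopping can only decrease $D$ and $N$.

Finally, insert $\ell\le\Lambda+e^{-c_0\Lambda}\Gamma$ into (9). Use $D\le N$, the density $2\cdot1\{z+g>0\}$ of $\mathbb P$ with respect to $\mathbb G$, and Lemma 4. ∎

**Proof of the lower bound.** Take an $\epsilon$-accurate decoder that sees $\mathbf y$ for free and reads at most $T$ entries, none of them twice. Draw $\mathbf x$ uniformly from $\mathcal X$. We will mark its reads in two ways, both of which satisfy the requirements on row strategies. Let $\mathbf P$ be the joint law of $\mathbf x$, the random seed, $\mathbf y$, and the answers. Let $\mathbf Q$ be the same law when marked reads return decoys.

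Given $\mathbf x$ and the seed, the likelihood ratio is a product over rows. The factor for row $i$ is the probability of the sign $y_i$ given the entries read in that row, divided by its probability given only the unmarked ones.

Under $\mathbf P$, condition further on $y_i$ and on all the other rows and their signs. The decoder then acts on row $i$ as a row strategy, and the expected logarithm of the $i$-th factor is the divergence in Lemma 5. The case $y_i=-1$ is symmetric. Lemmas 3 and 5 therefore give
$$
\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)\le C\frac{\mu^2}{\tau^2}\left(\Lambda\,\mathbb E_{\mathbf P}\sum_iD_i+\tau e^{-c_0\Lambda}\,\mathbb E_{\mathbf P}\sum_i(N_i\wedge k)\right). \tag{11}
$$
In the other direction, if an event $\mathcal E$ has $\mathbf P(\mathcal E)\ge0.9$ and $\mathbf Q(\mathcal E)\le0.6$, data processing gives
$$
\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)\ge c\log\frac1{\mathbf Q(\mathcal E)}. \tag{12}
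$$

Two members of $\mathcal X$ within $\epsilon$ of the same point differ in at most $2\epsilon^2/\mu^2=k/32$ blocks. A ball of radius $\epsilon$ thus contains at most $2^{0.21k}(2B)^{k/32}\le(2B)^{k/4}$ members.

*The first term.* Mark every read outside $\mathcal U$. Under $\mathbf Q$ the output is independent of $\mathbf x$, so the success probability is at most $(2B)^{-3k/4}<0.6$. Since $k\log(2B)\ge cK$, inequalities (11) and (12) with $\Lambda=0$ yield
$$
\mathbb E_{\mathbf P}\sum_i(N_i\wedge k)\ge cK\tau/\mu^2\ge ckm_\star.
$$
Thus at least $cm_\star$ rows are read on average, and $T\ge csm_\star$.

*The second term.* If $B<2^{11}$, then $n\le Cs$ and the first term dominates. We may therefore assume $B\ge2^{11}$. We may also assume $T\le nk\tau^2/\delta^2$, since otherwise there is nothing to prove.

Let $d\ge0$ be an integer. In each column outside $\mathcal U$, mark only the first $d$ reads. Say that a column is *opened* when its $(d+1)$-st read is requested. Halt the run, without answering, as soon as more than $k/2$ spikes have been opened. Let $\mathcal E$ be the event that the run is halted or that its output is within $\epsilon$ of $\mathbf x$. Then $\mathbf P(\mathcal E)\ge0.9$. We claim that
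$$
T\le2^{-11}kB(d+1)\quad\Longrightarrow\quad\mathbf Q(\mathcal E)\le2^{-k}. \tag{13}
$$

Under $\mathbf Q$, the signs are uniform. The conditional law of each answer depends on $\mathbf x$ only through its values on $\mathcal U$ and on the opened columns, because the rest of each row contributes a normal variable whose variance is determined by $\|\mathbf x\|=1$. The run can therefore be simulated by an agent that queries $x_j$ only when column $j$ is opened.

If an output is produced, let the agent also query the $k$ spikes of the member of $\mathcal X$ nearest to it. On $\mathcal E$, the agent finds more than $k/2$ spikes using at most $T/(d+1)+k\le2^{-10}kB$ queries.

Fix the agent's randomness, and let it continue until it has queried every column once. Record the sign of each spike and its rank among the queries to its block. This record determines $\mathbf x$, since the agent can be rerun from it. There are $(2B)^k$ possible records, so the correspondence is a bijection. The ranks are hence independent and uniform on $\{1,\dots,B\}$.

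Among the first $2^{-10}kB$ queries, at most $k/4$ blocks receive more than $2^{-8}B$ queries. Thus $\mathcal E$ requires at least $k/4$ ranks to be at most $2^{-8}B$. This has probability at most $2^k2^{-8k/4}=2^{-k}$, which proves (13).

We have $\sum_iD_i\le kd$ and $\sum_i(N_i\wedge k)\le T\wedge km$. With our assumption on $T$, inequality (11) becomes
$$
\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)\le C\frac{\Lambda d\delta^2}{\tau^2}+Cke^{-c_0\Lambda}\min\left\{\frac{n\tau}{k},\frac{m\delta^2}{k\tau}\right\}. \tag{14}
$$
The minimum is at most $Ce^L$. Choose $\Lambda=C_2L$ and $d=\lfloor c_2k\tau^2/(\Lambda\delta^2)\rfloor$. For large $C_2$ and small $c_2$, the right side of (14) is an arbitrarily small multiple of $k$. By (12), the hypothesis of (13) must then fail. Hence
$$
T>2^{-11}kB(d+1)\ge c\,\frac{nsw^2}{\epsilon^2L}.\qquad∎
$$

## Appendix B: On Logistic Noise and Unquantized Measurements

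The same argument applies to sparse logistic regression and to ordinary CS.

**Theorem 3.** *Let $n,s,\sigma,\epsilon$ be as in Theorem 1.*

*(a) If the $e_i$ are logistic with unit variance, Theorem 1 holds with $L$ replaced by $L^2$ in the lower bound and by $1$ in the upper bound.*

*(b) Suppose that the noise is Gaussian, $\sigma\ge16\epsilon$, and $n\ge Cs$. An $\epsilon$-accurate decoder that is given the $m$ real numbers $\langle\mathbf a_i,\mathbf x\rangle+\sigma e_i$ must, in the worst case, read at least*
$$
\frac{c\,ns\sigma^2}{\epsilon^2\log\left(e+m\epsilon^2/(s\sigma^2)\right)}
$$
*entries of $\mathbf A$.*

If also $\sigma\ge K/n$, Algorithm 1 takes time $O(ns\sigma^2/\epsilon^2)$ using $O(m_\star)$ signs. In this range, keeping those measurements at full precision would save at most a logarithmic factor in time.

*Proof.* (a) The upper bound follows from Theorem 2. For the lower bound, a logistic variable has the law of $\Sigma Z$, where $Z$ is standard normal and $\Sigma$ is a constant multiple of an independent Kolmogorov variable [25]. The Kolmogorov distribution function is
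$$
\frac{\sqrt{2\pi}}{v}\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8v^2)}.
$$
Hence $V=\Sigma\wedge1$ satisfies $\mathbb E[V^{-1}e^{c/V^2}]\le C$.

The sign is independent of $\Sigma$, so the laws $\mathbb P$ and $\mathbb Q$ for one row are mixtures over $\Sigma$ with the same weights. Apply Lemma 5 given $\Sigma$, with $\tau_\Sigma^2=\sigma^2\Sigma^2+\delta^2\ge V^2\tau^2$ and with parameter $\Lambda\tau_\Sigma^2/\tau^2$. By convexity of the divergence, the lemma remains true with $e^{-c_0\Lambda}$ replaced by
$$
\mathbb E\left[V^{-1}e^{-c_0\Lambda V^2}\right]\le Ce^{-c\sqrt\Lambda}.
$$
The last step uses $\Lambda V^2+V^{-2}\ge2\sqrt\Lambda$. Lemma 3 also holds after averaging. The rest of the proof is unchanged, except that we take $\Lambda=C_2L^2$.

(b) Here $\tau\ge2\delta$, so $r\ge k$ and the representation in Lemma 5 covers the entire row strategy. It remains valid for a real measurement, whose conditional density given the answers is the same normal density in both representations.

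The measurement now determines $G_l$ in (10), and $\rho^2\le2\mu^2/\tau^2\le1/2$ for $l<k$. The conditional divergence of $\xi_{l+1}$ is
$$
\mathrm{KL}\left(\mathcal N(\rho G_l,1-\rho^2)\,\|\,\mathcal N(0,1)\right)\le\frac{\mu^2}{\tau^2}\left(1+G_l^2\right).
$$
Unconditionally, $G_l$ is standard normal. Split according to whether $G_l^2\le\Lambda$, and sum over $l$ and over the rows. For $\Lambda\ge1$, this replaces (14) by
$$
\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)\le C\frac{\delta^2}{\tau^2}\left(\Lambda d+me^{-\Lambda/4}\right).
$$
The proof of (13) still applies, since the law of the measurements does not depend on $\mathbf x$. Take $\Lambda=C_2\log(e+m\epsilon^2/(s\sigma^2))$ and choose $d$ as before. ∎
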